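# EFFICIENT STOCHASTIC APPROXIMATION AT SINGULAR ROOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive algorithm is constructed for solving $R(x)=0$ from noisy values of $R$ when the Jacobian at the root may be singular. The map is assumed to be Lipschitz on a known compact convex set and to take all small values. Its root is unique and interior, has finite order $p$, and admits a Taylor expansion of order $s>p$. Without knowing $p$ or $s$, the algorithm converges almost surely and satisfies $R(\hat x_n)=-\bar\xi_n+o_P(n^{-1/2})$, where $\bar\xi_n$ is the mean disturbance. For Gaussian noise this residual is asymptotically optimal, even among methods that know $R$ up to an additive constant. A version for monotone problems stores a fixed number of vectors. It covers every convex program with an analytic objective, a compact semialgebraic feasible set, and a unique solution. The condition $s>p$ is sharp for uniform guarantees, and no method attains even the residual rate $n^{-1/2}$ on all strictly convex $C^\infty$ functions.

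**Key words.** stochastic approximation, asymptotic efficiency, singular Jacobian, monotone inclusions, stochastic optimization

**AMS subject classifications.** 62L20, 62F12, 90C15

**1. Introduction.** Stochastic approximation [17] seeks a root $x^*$ of an unknown map $R$ from observations $y_t=R(x_{t-1})+\xi_t$. Its optimality theory rests on the matrix $G=R'(x^*)$. If the noise has covariance $S$, the best limit covariance is $G^{-1}S(G^{-1})^T$, and procedures that estimate $G$ attain it [22], [19]. Polyak and Juditsky [15] proved that averaging a slow trajectory attains it with no knowledge of $G$, provided that $-G$ is Hurwitz; see also [20].

Their conclusion can be written without any matrix. With $\bar\xi_n=n^{-1}\sum_{t\le n}\xi_t$, the estimate $\hat x_n$ satisfies

$$R(\hat x_n)=-\bar\xi_n+o_P(n^{-1/2}). \tag{1}$$

This relation makes sense for every map. Someone who knows $R$ up to an additive constant can recover the function $R+\bar\xi_n$ from the data and find its root. Relation (1) says that one can do as well without that knowledge.

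We ask whether this remains true when $G$ is singular. Different directions are then resolved at different unknown rates, and the limit law is not normal. Averaging itself can fail, even without noise. Take $R(x)=x^p$ with $p\ge3$ odd, $0<x_0<1$, and gains $t^{-\beta}$ with $1/2<\beta<1$. The averaged point has order $n^{-(1-\beta)/(p-1)}$, so (1) is false when $p>1/(2\beta-1)$.

Later work does not settle the question. The extensions of exact optimality to constrained and nonsmooth problems [7], [5] assume nondegeneracy, and the instance-dependent bounds of [14], [11] assume strong convexity. For general convex or monotone problems, residuals of order $n^{-1/2}$ times a power of $\ln n$ are known [1], [9], [4]. A logarithm is unavoidable if the gradient is only Lipschitz [9]. The methods of [12], [24] adapt to an unknown order of the minimum, again with a logarithmic loss. Limit laws in singular problems are known for off-line estimators [13], [16]. We know of no earlier stochastic approximation method that achieves (1) at a singular root of unknown shape.

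We show that nonsingularity can be replaced by one inequality: *the order of smoothness must exceed the order of the root*. The setting of [15] has order $1$ and smoothness $1+\lambda$. For an analytic map with an isolated root, the inequality always holds.

The method averages observations rather than iterates and carries the average along when the current point moves. To do so it measures increments of $R$ by polynomial interpolation on a base much longer than the increment. This makes increments far less noisy than values, so a vanishing fraction of the data suffices for the whole nonlinear part of the task.

The ingredients have precedents. Averages of gradients are transported in [14], and by extrapolated queries in [2]. Wide and high-order differences appear in [22], [8], and polynomial fits on shrinking regions in [3]. Our monotone solver is a form of the recursive regularization of [1], [9], [4]. Our impossibility results use noisy binary search, as does [9].

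Section 2 treats general equations, and § 3 gives the version for monotone problems. Lower bounds are stated in § 4. Sections 5 and 6 apply the results to optimization and regression. All proofs are collected in the Appendix.

**2. Nonlinear equation.** Let $|\cdot|$ be the Euclidean norm and $B(z,r)$ the closed ball. Let $D\subset\mathbb R^N$ be a known compact convex set containing $B(0,1)$, and let $R:D\to\mathbb R^N$. At step $t$ we choose $x_{t-1}\in D$ on the basis of the past $\mathfrak F_{t-1}$ and observe $y_t=R(x_{t-1})+\xi_t$. The symbol $y(x)$ stands for a new observation at $x$.

The algorithm works in cycles. Cycle $i$ consists of the steps $n_{i-1}<t\le n_i$, where $n_i=\lceil e^{\sqrt i}\rceil$. Within this cycle we put $n=n_i$ and

$$\varepsilon=n^{-1/2},\qquad \kappa=e^{\sqrt{\ln n}},\qquad k=\lceil\ln\ln n\rceil,\qquad m=\lceil n/\kappa^2\rceil. \tag{2}$$

Thus $\kappa$ grows faster than every power of $\ln n$ and more slowly than every positive power of $n$.

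Let $\ell_0,\dots,\ell_k$ be the Lagrange basis for the nodes $0,1/k,\dots,1$. Put $c_l=\ell_l(\kappa^{-3})-\ell_l(0)$ and $\beta_l=\kappa^3l/k$. For $x,z\in D$ with $|x-z|\le\kappa^{-4}$, we measure $R(x)-R(z)$ by

$$\mathcal D(x,z)=\sum_{l=0}^k c_l\big[y(z+\beta_l(\tilde z-z))-y(x+\beta_l(\tilde z-x))\big],\qquad \tilde z=(1-|x-z|)z. \tag{3}$$

Both lines point into $D$, so all these observations are admissible (Lemma 1).

The state of the algorithm consists of a point $z_i$, an estimate $u_i$ of $R(z_i)$, and a count $M_i$. A cycle has four steps.

*Step 1 (location).* Compute a rough root $z_i$ from new observations.

*Step 2 (transport).* Let $d_i$ be the mean of $m$ measurements $\mathcal D(z_i,z_{i-1})$. If $|z_i-z_{i-1}|>\kappa^{-4}$, put $d_i=0$ instead.

*Step 3 (averaging).* Make $M_i-M_{i-1}=n_i-n_{i-1}-\lceil n/\kappa\rceil$ observations at $z_i$, and define $u_i$ by

$$M_iu_i=M_{i-1}(u_{i-1}+d_i)+\sum y(z_i). \tag{4}$$

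*Step 4 (correction).* Seek a solution of $u_i+R(x)-R(z_i)=0$ in $B(z_i,r)$. Try the radii $r=2^{j+3}\kappa^3\varepsilon\le\kappa^{-4}$, $j=0,1,\dots$, in increasing order. Return the first accepted point, or $z_i$ if there is none. This point is the estimate $\hat x_t$ for $n_i\le t<n_{i+1}$.

It remains to specify Steps 1 and 4. Average $m$ observations at each point of the grid $z+h\{0,1/k,\dots,1\}^N$. Let $\hat R_{z,h}$ be the polynomial map, of degree at most $k$ in each variable, that interpolates these averages.

In Step 1, take an $n^{-1/(4N)}$-net of $B(0,1/2)$ with $O(n^{1/4})$ points, and average $\lceil\sqrt n\rceil$ observations at each point. Let $z^{(0)}$ be a point whose average has the least norm. For $0\le j\le\log_2n$, put $h_j=2^{-j}/\kappa$ and let $z^{(j+1)}$ minimize $|\hat R_{z^{(j)},h_j}|$ on $B(z^{(j)},h_j)$. The last point is $z_i$.

In Step 4, put $h=\kappa^3r$ and minimize

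$$|u_i+\hat R_{z_i,h}(x)-\hat R_{z_i,h}(z_i)| \tag{5}$$

on $B(z_i,r)$. Accept the minimizer if the minimum is at most $\varepsilon/\kappa$. All minimizers are selected measurably.

There is an $i_0$, depending only on $N$, such that for $i>i_0$ all grids lie in $D$, Step 3 is nonempty, and Steps 1, 2, and 4 need at most $\lceil n/\kappa\rceil$ observations. We start with $M_{i_0}=0$ and $z_{i_0}=u_{i_0}=0$. Earlier observations, and those left over in a cycle, are made at the origin and ignored.

In the following assumptions, $L\ge1$.

*Assumption 2.1.* We have $D\subset B(0,L)$, and $R$ is $L$-Lipschitz. The disturbances satisfy $E(\xi_t|\mathfrak F_{t-1})=0$ and $E(|\xi_t|^2|\mathfrak F_{t-1})\le L^2$.

*Assumption 2.2.* There is a root $x^*\in B(0,1/2)$, the image $R(D)$ contains $B(0,1/L)$, and

$$|R(x)|\ge L^{-1}|x-x^*|^p\quad\text{on }D.$$

*Assumption 2.3.* There is a polynomial map $P$ of degree at most $s$ such that

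$$|R(x)-P(x)|\le L|x-x^*|^s\quad\text{on }D.$$

*Commentary.* The expansion is required only at the root. Suppose that $R$ is analytic near $D$ and has no other root in $D$. Then the Łojasiewicz inequality [6] supplies some $p$, and Taylor's formula supplies every $s$. A condition on the image is needed because (1) asks $R$ to take small values in all directions. It holds, for $L$ large enough, at a root of nonzero topological index. In particular, it holds when $R$ is a gradient and $x^*$ is a local minimum.

*Assumption 2.4.* We have $E(\xi_t\xi_t^T|\mathfrak F_{t-1})=S(x_{t-1})$, where $S(\cdot)$ is continuous at $x^*$; put $S=S(x^*)$. Moreover, $\sup_tE|\xi_t|^2I(|\xi_t|>C)\to0$ as $C\to\infty$.

THEOREM 1. *Let Assumptions* 2.1–2.3 *hold with* $1\le p<s$.

(a) *Then* $\hat x_n\to x^*$ *almost surely, and*

$$\sqrt n\,\big(R(\hat x_n)+\bar\xi_n\big)\to0$$

*in probability, uniformly over problems with the same* $N,L,p,s$. *Along* $n=n_i$ *this convergence is also almost sure.*

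(b) *If Assumption* 2.4 *also holds, then* $\sqrt n\,R(\hat x_n)\xrightarrow{D}\mathcal N(0,S)$.

If $P(x)=G(x-x^*)$ with $G$ nonsingular, part (b) gives the covariance $G^{-1}S(G^{-1})^T$ of [15]. In general, the theorem gives $|\hat x_n-x^*|=O_P(n^{-1/(2p)})$ without a logarithmic factor. For $R(x)=x^p$ with $p$ odd, this is the local minimax order [24].

The algorithm uses none of $L,p,s,S$. The schedule (2) is chosen to serve all these values at once and is not meant for practical sample sizes. The polynomial fits also have a cost exponential in $N$. The next section removes this cost for monotone problems.

**3. Monotone problem.** We now allow constraints and nonsmooth terms. Let $A$ be a known maximal monotone operator with $\operatorname{dom}A\subset D$. The problem is

$$0\in T(x),\qquad T=R+A. \tag{6}$$

For example, $A$ may be the normal cone $N_D$, in which case all observations are made at feasible points.

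We keep the cycle of § 2 and replace the polynomial fits by a recursion. Its data are a center $z\in\operatorname{dom}A$, a radius $r$, and a number $\lambda>0$. Put

$$\alpha=\frac{2\ln n}{m},\qquad\lambda_t=\lambda(1+\alpha)^{\max(t-m,0)},\qquad\gamma_t=\frac{4\alpha}{\lambda_t},\qquad J_t=\big(I+\gamma_t(A+N_{B(z,r)})\big)^{-1}.$$

Start at $w_0=\bar w_0=z$ and compute

$$\begin{aligned}
w_{t+1}&=J_t\big(w_t-\gamma_t[g_t+\lambda_t(w_t-\bar w_t)]\big),\\
\lambda_{t+1}\bar w_{t+1}&=\lambda_t\bar w_t+(\lambda_{t+1}-\lambda_t)w_{t+1}.
\end{aligned} \tag{7}$$

The output is $w_{2m}$. This is a Robbins–Monro process that is pulled toward a weighted average of its own trajectory.

In Step 1, run (7) with a fixed center, $r=2\operatorname{diam}D$, $\lambda=\kappa^2\varepsilon$, and $g_t=y(w_t)$.

In Step 4, for each trial radius $r$, run (7) with center $z_i$, $\lambda=8\kappa^3\varepsilon/r$, and $g_t=u_i+\mathcal D(w_t,z_i)$. Accept the output if $\lambda|w_{2m}-z_i|\le\varepsilon/\kappa$.

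The index $i_0$ is now an absolute constant. The algorithm stores a fixed number of vectors and the scalars $c_l$. It needs $O(N)$ operations and at most one evaluation of $J_t$ per observation.

*Assumption 3.1.* The map $R$ is monotone on $D$.

*Assumption 3.2.* We have $0\in T(x^*)$, and $|v|\ge L^{-1}|x-x^*|^p$ whenever $v\in T(x)$.

Since $T$ is multivalued, we measure the residual by the distance to its graph,

$$\rho(x,v)=\min\{|x-x'|+|v-v'|:\ v'\in T(x')\}. \tag{8}$$

THEOREM 2. *Let Assumptions* 2.1, 2.3, 3.1, *and* 3.2 *hold with* $1\le p<s$.

(a) *Then* $\hat x_n\to x^*$ *almost surely, and*

$$\sqrt n\,\rho(\hat x_n,-\bar\xi_n)\to0$$

*in probability, uniformly over problems of all dimensions with the same* $L,p,s$. *Along* $n=n_i$ *this convergence is also almost sure.*

(b) *If Assumption* 2.4 *also holds, then* $\sqrt n\,\bar\xi_n\xrightarrow{D}\mathcal N(0,S)$.

If $A=N_D$ and $x^*$ is interior, part (a) is exactly (1). Note that $L$ bounds the total variance of the noise, not its variance per coordinate.

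**4. Lower bounds.** A *method* is any rule that chooses $n$ points of $D$ sequentially and then returns $\check x_n\in D$. It may be randomized and may depend on $n$.

THEOREM 3. *Let the disturbances be independent* $\mathcal N(0,S)$ *variables with* $S>0$. *In* (b) *and* (c), *let* $N=1$, $S=1$, *and* $D=[-1,1]$.

(a) *Let* $R$ *satisfy the assumptions of Theorem* 1(a), *and let* $\mathsf P_v$ *correspond to observations of* $R_v=R-v/\sqrt n$. *For every closed convex set* $C=-C$ *and every method, even one that knows* $R$,

$$\lim_{K\to\infty}\limsup_{n\to\infty}\inf_{|v|\le K}\mathsf P_v\big(\sqrt n\,R_v(\check x_n)\in C\big)\le\mathsf P\big(\mathcal N(0,S)\in C\big).$$

*The algorithm of* § 2 *attains equality.*

(b) *Let* $1\le s\le p$. *There are* $c,L_0>0$, *depending only on* $p,s$, *with the following property. For* $L\ge L_0$, *all large* $n$, *and every method, some nondecreasing* $R$ *satisfying Assumptions* 2.1–2.3 *gives*

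$$\mathsf P\big(nR(\check x_n)^2\ge c\,[\ln L+(p-s)\ln n]\big)\ge1/2.$$

(c) *For every method there is a single strictly increasing* $R\in C^\infty(D)$, *with a root in* $[-1/2,1/2]$, *for which* $\sqrt n\,R(\check x_n)$ *is not bounded in probability.*

Thus efficiency holds uniformly for every $L$ exactly when $s>p$. When $s=p$ and $L$ is large, the optimal constant is lost. When $s<p$, the rate is lost as well.

The exact constant in (a) concerns the residual. We do not claim the best constant for other losses; see [23] for the limits of plug-in solutions when the objective is linear.

**5. Stochastic optimization.** We minimize $F=f+g$. The function $g$ is known, and we observe $y_t=\nabla f(x_{t-1})+\xi_t$. We apply the algorithm of § 3 with $R=\nabla f$ and $A=\partial g$.

*Assumption 5.1.* The function $f$ is convex on $D$ and analytic near $D$. The function $g$ is proper, closed, convex, and semialgebraic, with domain in $D$. The minimizer $x^*$ of $F$ is unique.

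*Assumption 5.2.* The disturbances are martingale differences whose conditional second moments are bounded by a constant.

THEOREM 4. *Let Assumptions* 5.1 *and* 5.2 *hold.*

(a) *Then* $\hat x_n\to x^*$ *almost surely. Moreover,* $\hat x_n$ *lies within* $o_P(n^{-1/2})$ *of a minimizer of* $F(x)+v_n^Tx$, *where* $v_n=\bar\xi_n+o_P(n^{-1/2})$.

(b) *Let Assumption* 2.4 *also hold. Suppose that matrices* $B_n$ *with* $\|B_n\|=O(\sqrt n)$ *and a continuous map* $\Phi$ *satisfy* $B_n(x-x^*)-\Phi(v)\to0$, *uniformly over bounded* $v$ *and over minimizers* $x$ *of* $F(x)-v^Tx/\sqrt n$. *Then*

$$B_n(\hat x_n-x^*)\xrightarrow{D}\Phi(Z),\qquad Z\sim\mathcal N(0,S).$$

No strong convexity, second-order sufficient condition, strict complementarity, or constraint qualification is assumed. By Theorem 3(c), analyticity cannot be replaced by infinite differentiability, whatever the algorithm.

For example, let $f=a_1^2/2+a_2^4/4+a_3^6/6$. Here $a$ denotes coordinates in an unknown orthonormal frame centered at an unknown interior point. In these coordinates,

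$$\big(n^{1/2}\hat a_1,\ n^{1/6}\hat a_2,\ n^{1/10}\hat a_3\big)\xrightarrow{D}\big(Z_1,\ Z_2^{1/3},\ Z_3^{1/5}\big).$$

The singularity may also come from a constraint. When $-a_1$ is minimized over $a_1^4+a_2^4\le1$, we obtain $n^{1/6}\hat a_2\xrightarrow{D}Z_2^{1/3}$.

**6. Estimation of regression parameters.** Let $Y_t=X_t^Tx^*+U_t$, with $x^*$ interior to $D$. For a score function $\varphi$, we apply the algorithm of § 3 with $A=N_D$ and

$$y_t=-\varphi(Y_t-X_t^Tx_{t-1})X_t.$$

*Assumption 6.1.* The sequences $(X_t)$ and $(U_t)$ are i.i.d. and independent of each other. The vector $X_1$ is bounded, and $B=EX_1X_1^T>0$.

*Assumption 6.2.* The function $\varphi$ is bounded and nondecreasing, and $\psi(w)=E\varphi(w+U_1)$ is Lipschitz. For an odd integer $p$ and some $c>0$ and $s>p$, we have $\psi(w)=cw^p+O(|w|^s)$ as $w\to0$.

THEOREM 5. *Let Assumptions* 6.1 *and* 6.2 *hold, and put* $P(w)=cE(X_1^Tw)^pX_1$. *Then* $\hat x_n\to x^*$ *almost surely, and*

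$$n^{1/(2p)}(\hat x_n-x^*)\xrightarrow{D}P^{-1}(Z),\qquad Z\sim\mathcal N\big(0,\ E\varphi^2(U_1)\,B\big).$$

The regression theorem of [15] requires $\psi'(0)>0$, which is the case $p=1$. Median regression with an error density that vanishes quadratically at the median has $p=3$. The limit is then that of the off-line least absolute deviations estimator [13].

**Appendix.** Throughout, $n=n_i$ is large unless stated otherwise. The symbol $\Lambda$ denotes any factor of the form $C(\ln n)^C$. Constants and thresholds depend only on $L,p,s$, and in the proof of Theorem 1 also on $N$. In that theorem we put $T=R$, so that $\rho(x,v)\le|R(x)-v|\le L\rho(x,v)$.

Put $\delta=\varepsilon^{2/(p+s)}$. Since $p<s$, for every fixed $C$ and all large $n$,

$$\kappa^C\varepsilon^{1/p}\le\delta\le\kappa^{-C},\qquad\kappa^C\delta^s\le\varepsilon. \tag{A1}$$

With the lower bound in Assumption 2.2 or 3.2, this gives

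$$\rho(x,0)\le\kappa^4\varepsilon\quad\Longrightarrow\quad|x-x^*|\le\kappa^{-5}\delta. \tag{A2}$$

By (A1), one of the trial radii of Step 4 lies in $(\delta/2,\delta]$. Call it $r_*$.

From $\ell_l(a)=\prod_{j\ne l}(ka-j)/(l-j)$ we obtain, for $|a|\le1$,

$$\sum_l|\ell_l(a)|\le\frac{(4k)^k}{k!}\le(4e)^k\le\Lambda,\qquad\sum_l|\ell_l'(a)|\le k(4e)^k\le\Lambda. \tag{A3}$$

LEMMA 1. *All points used in* (3) *lie in* $D$. *If* $|z-x^*|\le\delta$ *and* $|x-z|\le\delta$, *then, conditionally on the past,*

$$\mathcal D(x,z)=R(x)-R(z)+b+\eta,$$

*where* $b$ *is nonrandom,* $|b|\le\varepsilon/\kappa^2$, $E\eta=0$, *and* $E|\eta|^2\le\Lambda\kappa^{-6}$.

*Proof.* Put $\tau=|x-z|$, so that $\beta_l\tau\le1$. The points are

$$(1-\beta_l\tau)z\qquad\text{and}\qquad(1-\beta_l\tau)x+\beta_l(1-\tau)(z-x).$$

Each is a convex combination of a point of $D$ and a point of $B(0,1)$. Each lies within $3L\kappa^3\tau$ of $z$.

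For large $n$ we have $k\ge s$, so interpolation along a line reproduces $P$. Applied to exact values of $P$, formula (3) therefore gives

$$[P(\tilde z)-P(z)]-[P(\tilde z)-P(x)]=P(x)-P(z).$$

By (A3), $\sum|c_l|\le\Lambda\kappa^{-3}$. Assumption 2.3 and (A1) now give $|b|\le3L(4L\kappa^3\delta)^s\le\varepsilon/\kappa^2$. Orthogonality of martingale differences gives $E|\eta|^2\le2L^2\sum c_l^2$. □

The next lemma reduces both upper bounds to properties of Steps 1 and 4. Put $\zeta_i=u_i-R(z_i)$.

LEMMA 2. *Suppose that, for all large* $i$, *each of the following holds with conditional probability at least* $1-\kappa^{-1/2}$, *given the past before the step in question.*

(i) *Step* 1 *gives* $\rho(z_i,0)\le\kappa^3\varepsilon$.

(ii) *If* $\rho(z_i,0)\le\kappa^3\varepsilon$ *and* $|\zeta_i|\le\kappa\varepsilon$, *then Step* 4 *gives* $\rho(\hat x_n,-\zeta_i)\le2\varepsilon/\kappa$.

*Then the conclusions of Theorem* 1, *or of Theorem* 2, *hold.*

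*Proof.* Put $e_i=d_i-R(z_i)+R(z_{i-1})$. Let $\Sigma_i$ be the sum of those $\xi_t$, $t\le n$, that do not belong to a Step 3. Subtracting $M_iR(z_i)$ from (4) and iterating, we get

$$M_i\zeta_i=n\bar\xi_n-\Sigma_i+\sum_{i_0<j\le i}M_{j-1}e_j. \tag{A4}$$

Since $i\le\ln^2n$, we have $n-M_i\le\Lambda n/\kappa$.

*Part* 1. Let $E_i$ be the event that (i) and (ii) hold in cycle $i$ and that

$$|\bar\xi_n|\le\kappa^{1/4}\varepsilon,\qquad|\Sigma_i|\le\kappa^{-1/4}\sqrt n,\qquad|e_i|\le\varepsilon/\kappa.$$

Then $\mathsf P(E_i^c)\le\Lambda\kappa^{-1/2}$.

*Proof.* Membership in a Step 3 is predictable, so $E|\Sigma_i|^2\le L^2(n-M_i)$. Also $E|\bar\xi_n|^2\le L^2\varepsilon^2$. If (i) holds in cycles $i-1$ and $i$, then (A2) allows us to apply Lemma 1. The conditional second moment of $e_i$ is then at most

$$\varepsilon^2\kappa^{-4}+\Lambda\kappa^{-6}/m\le\Lambda\varepsilon^2\kappa^{-4}.$$

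The Chebyshev inequality gives the claim. These bounds are summable in $i$, since $\kappa\ge\exp(i^{1/4})$.

*Part* 2. Assertion (a) holds.

*Proof.* Fix a large $j_0$ and put $W=\sum_{i_0<j\le j_0}n_j|e_j|$. By Assumption 2.1, $EW$ is bounded in terms of $j_0$ and $L$. Suppose that $E_j$ occurs for all $j>j_0$ and that $W\le n^{1/4}$. Then the last sum in (A4) has norm at most $n^{1/4}+i\sqrt n/\kappa$.

Hence $|\zeta_i-\bar\xi_n|\le2\kappa^{-1/4}\varepsilon$ for large $i$. In particular $|\zeta_i|\le\kappa\varepsilon$, and (ii) gives

$$\rho(\hat x_n,-\bar\xi_n)\le3\kappa^{-1/4}\varepsilon.$$

The Borel–Cantelli lemma yields almost sure convergence along $n_i$, and (A2) then gives $\hat x_n\to x^*$. The exceptional probability is at most $\sum_{j>j_0}\mathsf P(E_j^c)+n^{-1/4}EW$, which proves uniformity.

For $n_i\le t<n_{i+1}$ the estimate does not change, and

$$tE|\bar\xi_t-\bar\xi_{n_i}|^2\le L^2(t/n_i-1)\to0.$$

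This extends the convergence in probability to all sample sizes.

*Part* 3. Assertion (b) holds.

*Proof.* All but a vanishing fraction of the observations are made at the points $z_i$, and $z_i\to x^*$ almost surely. Thus $n^{-1}\sum_{t\le n}S(x_{t-1})\to S$. Assumption 2.4 also gives the Lindeberg condition. The martingale central limit theorem [10, Cor. 3.1] yields $\sqrt n\,\bar\xi_n\xrightarrow{D}\mathcal N(0,S)$. □

*Proof of Theorem* 1. We verify the hypotheses of Lemma 2.

*Part* 1. The polynomial fits are accurate.

*Proof.* A cycle uses at most $\Lambda$ grid averages. Each differs from the value of $R$ by more than $\kappa^{3/2}\varepsilon$ with conditional probability at most $L^2/\kappa$. With probability $1-O(n^{-1/20})$, all averages on the net are accurate to within $n^{-1/10}$. In each step we work on the event that its averages have these accuracies.

The interpolation reproduces $P$. By (A3) and Assumption 2.3, for $x\in B(z,h)$,

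$$|\hat R_{z,h}(x)-R(x)|\le\Lambda\big[\kappa^{3/2}\varepsilon+(|z-x^*|+h)^s\big], \tag{A5}$$

$$|\hat R_{z,h}(x)-\hat R_{z,h}(z)-R(x)+R(z)|\le\Lambda\Big[\kappa^{3/2}\varepsilon\frac{|x-z|}{h}+(|z-x^*|+h)^s\Big]. \tag{A6}$$

*Part* 2. Property (i) holds.

*Proof.* We have $|R(z^{(0)})|\le Ln^{-1/(4N)}+2n^{-1/10}$. Assumption 2.2 gives $|z^{(0)}-x^*|\le h_0$.

Let $b_j$ be the right side of (A5) at $(z^{(j)},h_j)$. By the choice of $z^{(j+1)}$,

$$|R(z^{(j+1)})|\le\min_{B(z^{(j)},h_j)}|R|+2b_j. \tag{A7}$$

Suppose that $|z^{(j)}-x^*|\le h_j$ and $h_j\ge\delta$. Then the minimum in (A7) is zero. By (A1) and $h_j\le1/\kappa$,

$$2b_j\le\Lambda\big[\kappa^{3/2}\varepsilon\delta^{-p}+\kappa^{-(s-p)}\big]h_j^p\le L^{-1}h_{j+1}^p.$$

Hence $|z^{(j+1)}-x^*|\le h_{j+1}$.

Let $j_*$ be the first index with $h_j<\delta$. It occurs in Step 1, and by induction $x^*\in B(z^{(j_*)},h_{j_*})$. All later points stay within $3\delta$ of $x^*$, so $b_j\le\Lambda\kappa^{3/2}\varepsilon$ for $j\ge j_*$. Apply (A7) at $j_*$, and for later $j$ bound the minimum by $|R(z^{(j)})|$. Summation gives $|R(z_i)|\le\Lambda\kappa^{3/2}\varepsilon\le\kappa^3\varepsilon$.

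*Part* 3. Property (ii) holds.

*Proof.* By Assumption 2.2 there is an $x^\dagger$ with $R(x^\dagger)=-\zeta_i$. By (A2), $|x^\dagger-z_i|\le2\kappa^{-5}\delta<r_*$.

Let $r\le r_*$ and $x\in B(z_i,r)$. By (A6), the expression (5) differs from $|R(x)+\zeta_i|$ by at most

$$\Lambda\big[\kappa^{-3/2}\varepsilon+(\kappa^3\delta)^s\big]\le\varepsilon/\kappa.$$

Taking $x=x^\dagger$ shows that the search stops no later than at $r_*$. The accepted point then satisfies $|R(x)+\zeta_i|\le2\varepsilon/\kappa$. □

For Theorem 2 we use the following facts [18, Chap. 12].

- A monotone operator $U$ is maximal if and only if $I+\gamma U$ is onto for some $\gamma>0$. Its resolvents are then nonexpansive.
- A maximal monotone operator with bounded domain is onto.
- The operator $A+N_{B(z,r)}$ is maximal monotone when $z\in\operatorname{dom}A$.

For $\gamma L<1$ and any $v$, the map $x\mapsto(I+\gamma A)^{-1}(v-\gamma R(x))$ is a contraction of $D$. Hence $T$ is maximal monotone. The same argument applies to $T+N_{B(z,r)}$.

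LEMMA 3. *Let* $\lambda\ge\kappa^2\varepsilon$, *and let* $\zeta$ *be a fixed vector. Suppose that the zero* $\tilde x$ *of*

$$U(x)=T(x)+\zeta+\lambda(x-z)$$

*lies in* $B(z,r/2)$. *In* (7), *let* $g_t=R(w_t)+\zeta+b_t+\eta_t$. *Here* $b_t$ *is determined by the past,* $|b_t|\le b$, *and* $\eta_t$ *has conditional mean zero and conditional second moment at most* $\sigma^2$. *Then there are* $w^\circ$ *and* $v\in U(w^\circ)$ *such that*

$$\big(E(|w_{2m}-w^\circ|+|v|)^2\big)^{1/2}\le17a\ln n,\qquad a=\lambda r/n+8b+8\sigma\sqrt\alpha.$$

*Proof.* Put $\mu_j=\lambda_j-\lambda_{j-1}$ and

$$H_t(x)=R(x)+\zeta+\lambda_t(x-\bar w_t)=R(x)+\zeta+\lambda(x-z)+\sum_{j=1}^t\mu_j(x-w_j).$$

The operator $U_t=H_t+A+N_{B(z,r)}$ is maximal and $\lambda_t$-strongly monotone. Let $w_t^\circ$ be its zero, and put $w_{-1}^\circ=w_0^\circ$.

*Part* 1. For $t\ge1$,

$$|w_t-w_t^\circ|\le|w_t-w_{t-1}^\circ|,\qquad\lambda_t|w_t^\circ-w_{t-1}^\circ|\le\mu_t|w_t-w_{t-1}^\circ|. \tag{A8}$$

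*Proof.* Both claims are trivial if $\mu_t=0$. Otherwise $\mu_t(w_t-w_t^\circ)\in U_{t-1}(w_t^\circ)$. Monotonicity gives $(w_t-w_t^\circ)^T(w_t^\circ-w_{t-1}^\circ)\ge0$, which implies the first claim. The second follows from strong monotonicity and $\mu_t(w_{t-1}^\circ-w_t)\in U_t(w_{t-1}^\circ)$.

*Part* 2. The numbers $a_t=\lambda_t(E|w_t-w_{t-1}^\circ|^2)^{1/2}$ satisfy $a_t\le a$ for $t\ge m$.

*Proof.* Since $\alpha\le2\kappa^2\varepsilon^2\ln n$ and $\lambda\ge\kappa^2\varepsilon$, we have $4\alpha(1+L/\lambda_t)^2\le1$. The squared Lipschitz constant of $I-\gamma_tH_t$ is therefore at most

$$1-2\gamma_t\lambda_t+\gamma_t^2(L+\lambda_t)^2\le1-4\alpha\le(1-2\alpha)^2.$$

Now $w_t^\circ=J_t(w_t^\circ-\gamma_tH_t(w_t^\circ))$, and $w_t^\circ$ is determined before $g_t$ is observed. Nonexpansiveness of $J_t$ and (A8) give

$$\begin{aligned}
a_{t+1}^2&\le(1+\alpha)^2\big[((1-2\alpha)a_t+4\alpha b)^2+16\alpha^2\sigma^2\big]\\
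&\le((1-\alpha)a_t+8\alpha b)^2+64\alpha^2\sigma^2\\
&\le(1-\alpha)a_t^2+64\alpha(b^2+\alpha\sigma^2).
\end{aligned}$$

The claim follows, because $a_0\le\lambda r$ and $(1-\alpha)^m\le n^{-2}$.

*Part* 3. The lemma holds with $w^\circ=w_{2m}^\circ$.

*Proof.* There are $v\in U(w^\circ)$ and $\nu\in N_{B(z,r)}(w^\circ)$ with $v+\nu=\sum_j\mu_j(w_j-w^\circ)$. We have

$$|w_j-w^\circ|\le|w_j-w_j^\circ|+\sum_{t>j}|w_t^\circ-w_{t-1}^\circ|.$$

Since $\sum_{j<t}\mu_j\le\lambda_t$, the inequalities (A8) give

$$|v+\nu|\le2\sum_{j=m+1}^{2m}\mu_j|w_j-w_{j-1}^\circ|.$$

As $\mu_j\le\alpha\lambda_j$, the right side has $L^2$ norm at most $2m\alpha a=4a\ln n$.

Monotonicity of $U$ gives $v^T(w^\circ-\tilde x)\ge0$. Since $\tilde x\in B(z,r/2)$,

$$\tfrac r2|\nu|\le\nu^T(w^\circ-\tilde x)\le\tfrac{3r}2|v+\nu|.$$

Hence $|v|\le4|v+\nu|$. Finally, $\lambda_{2m}\ge\lambda n\ge1$, so $w_{2m}-w^\circ$ has $L^2$ norm at most $a$. □

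*Proof of Theorem* 2. We again verify the hypotheses of Lemma 2.

*Part* 1. Property (i) holds.

*Proof.* Here $D\subset B(z,r/2)$. Lemma 3 applies with $\zeta=0$, $b=0$, and $\sigma=L$, so $a\le\Lambda\kappa\varepsilon$. Since $v-\lambda(w^\circ-z)\in T(w^\circ)$,

$$\rho(w_{2m},0)\le|w_{2m}-w^\circ|+|v|+2L\lambda.$$

The right side has $L^2$ norm at most $\Lambda\kappa^2\varepsilon$. The Chebyshev inequality gives (i).

*Part* 2. Property (ii) holds.

*Proof.* Write $z=z_i$ and $\zeta=\zeta_i$. For each trial radius, $\kappa^2\varepsilon\le\lambda\le1$. Choose $v'\in T(z')$ with $|z-z'|+|v'|\le\kappa^3\varepsilon$. Strong monotonicity gives

$$\lambda|\tilde x-z'|\le|v'+\zeta+\lambda(z'-z)|\le2\kappa^3\varepsilon.$$

Thus $|\tilde x-z|\le r/4+r/8$, as Lemma 3 requires.

For $r\le r_*$, Lemma 1 supplies $b=\varepsilon/\kappa^2$ and $\sigma=\Lambda\kappa^{-3}$. Hence $a\le\Lambda\varepsilon/\kappa^2$. With probability at least $1-\Lambda\kappa^{-2}$, every run with $r\le r_*$ therefore satisfies

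$$|w_{2m}-w^\circ|+|v|\le\varepsilon/(2\kappa). \tag{A9}$$

Since $\lambda|w^\circ-\tilde x|\le|v|$, such a run also has $\lambda|w_{2m}-\tilde x|\le\varepsilon/(2\kappa)$.

As $T$ is onto, there is an $x^\dagger$ with $-\zeta\in T(x^\dagger)$. Monotonicity gives $(\tilde x-z)^T(\tilde x-x^\dagger)\le0$. With (A2), this yields

$$|\tilde x-z|\le|x^\dagger-z|\le2\kappa^{-5}\delta.$$

At $r=r_*$ we thus have $\lambda|\tilde x-z|\le32\varepsilon/\kappa^2\le\varepsilon/(2\kappa)$. So the search stops no later than at $r_*$.

In the accepted run, $v-\zeta-\lambda(w^\circ-z)\in T(w^\circ)$. By (A9) and the acceptance rule,

$$\rho(w_{2m},-\zeta)\le2|w_{2m}-w^\circ|+|v|+\lambda|w_{2m}-z|\le2\varepsilon/\kappa.\qquad\square$$

*Proof of Theorem* 3.

*Part* 1. Assertion (a) holds.

*Proof.* Under $\mathsf P_v$, the variables $y_t'=y_t-R(x_{t-1})$ are independent $\mathcal N(-v/\sqrt n,S)$. Together with the internal randomness of the method, they determine $\check x_n$.

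Give $v$ the prior $\mathcal N(0,\sigma^2I)$. Its posterior is normal with covariance $S_\sigma=(S^{-1}+\sigma^{-2}I)^{-1}$. Anderson's lemma [21, § 8.5] says that a shift cannot increase the centered Gaussian measure of $C$. Hence the prior mean of $\mathsf P_v(\sqrt nR(\check x_n)-v\in C)$ is at most $\mathsf P(\mathcal N(0,S_\sigma)\in C)$. The infimum in (a) is at most this number divided by the prior mass of $B(0,K)$. Let $K\to\infty$ and then $\sigma\to\infty$.

By Theorem 1, $\sqrt n\,(R(\hat x_n)+n^{-1}\sum y_t')\to0$ in $\mathsf P_0$-probability. For bounded $v_n$, the Gaussian shifts $\mathsf P_{v_n}$ are contiguous to $\mathsf P_0$, so this convergence persists. Under $\mathsf P_{v_n}$ the same expression equals $\sqrt n\,(R_{v_n}(\hat x_n)+\bar\xi_n)$. This proves equality.

*Part* 2. Let $N=S=1$. Suppose that $|R_j-R_0|\le a$ for $j=1,\dots,H$, and that the sets $\{|R_j|<a/2\}$, $j\ge1$, are disjoint. If $H\ge16$ and $na^2\le\frac12\ln H$, then for every method some $j\ge1$ has

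$$\mathsf P_{R_j}\big(|R_j(\check x_n)|\ge a/2\big)\ge1/2.$$

*Proof.* By the chain rule, the divergence of the data law under $R_j$ from that under $R_0$ is at most $na^2/2$. This bounds the information in the data about a uniformly chosen $j$. By Fano's inequality, $j$ can be identified with probability at most $(na^2/2+\ln2)/\ln H\le1/2$. The event $|R_j(\check x_n)|<a/2$ identifies $j$.

*Part* 3. Assertion (b) holds.

*Proof.* Fix odd nondecreasing $C^\infty$ functions $\phi$ and $Q$ as follows. Let $\phi(x)=x$ on $[0,1/2]$ and $\phi=1$ on $[1,\infty)$. Let $Q=0$ on $[0,2]$ and $Q(x)=x^p$ on $[3,\infty)$. With a constant $C=C(p,s)$ specified below, put

$$H=\big\lfloor(L/2C)^{1/s}n^{(1/s-1/p)/4}\big\rfloor,\qquad a=\sqrt{\frac{\ln H}{2n}},\qquad W=a^{1/p},\qquad w=W/H,$$

$$R_0(x)=aQ(x/W),\qquad R_j(x)=R_0(x)+a\phi(x/w-j).$$

For large $n$ we have $a\le n^{-1/4}$ and $3W\le1$. The root of $R_j$ is $jw\in(0,W]$, and $R_j(D)\supset[-1,1]$.

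Each term of $R_j$ is zero or has the sign of $x-jw$. If $|x-jw|\le4W$, then

$$|R_j(x)|\ge\frac a2\min\Big(1,\frac{|x-jw|}{w}\Big)\ge\frac{|x-jw|^p}{2\cdot4^p}.$$

Otherwise $|R_j(x)|\ge|x|^p\ge(3|x-jw|/4)^p$. So Assumption 2.2 holds for $L\ge L_0$.

Let $l$ be the largest integer below $s$. On $D$, uniformly in $W$, the derivative $R_0'$ is bounded and $R_0^{(l+1)}(x)=O(|x|^{p-l-1})=O(|x|^{s-l-1})$. Hence, for a suitable $C$, the number $C(1+aw^{-s})$ bounds both the Lipschitz constant of $R_j$ and the $(s-l)$-Hölder constant of $R_j^{(l)}$. Since $aw^{-s}=H^sa^{1-s/p}\le L/2C$, this number is at most $L$ when $L\ge2C$. Assumptions 2.1 and 2.3 follow.

The sets $\{|R_j|<a/2\}$ lie in the disjoint intervals $|x-jw|<w/2$. Part 2 gives $nR_j(\check x_n)^2\ge\frac18\ln H$ with probability at least $1/2$. For $L_0$ large enough, this proves (b).

*Part* 4. Assertion (c) holds.

*Proof.* Let $\mathcal X$ consist of the nondecreasing $R\in C^\infty(D)$ that vanish, with all derivatives, at some point of $[-1/2,1/2]$. It is closed in $C^\infty(D)$ and is therefore a complete metric space. For $q=1,2,\dots$, let $\mathcal U_q$ be the set of $R\in\mathcal X$ such that

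$$\mathsf P_R\big(\sqrt n\,|R(\check x_n)|>q\big)>1/3\quad\text{for some }n\ge q.$$

For fixed $n$, uniform convergence of $R$ implies convergence of the data law in total variation. By Fatou's lemma, $\mathcal U_q$ is open.

To see that it is dense, let $R\in\mathcal X$ be flat at $x^*$. Multiply $R$ by $\chi((x-x^*)/h)$, where $\chi$ is smooth, even, and nondecreasing on $[0,\infty)$, vanishes near $0$, and equals $1$ outside $[-1,1]$. The product $R_0$ is nondecreasing and vanishes on a subinterval of $[-1/2,1/2]$. By flatness, $R_0\to R$ in $C^\infty$ as $h\to0$.

Fix $h$ and an integer $H$ with $\ln H\ge18q^2$. Choose points $\theta_1,\dots,\theta_H$ with spacing $w$ in that subinterval. Let $\phi_0$ be smooth, odd, and nondecreasing, equal to $0$ near $0$ and to $1$ on $[1/2,\infty)$. The functions

$$R_j=R_0+3qn^{-1/2}\phi_0\big((\cdot-\theta_j)/w\big)$$

belong to $\mathcal X$ and tend to $R_0$ as $n\to\infty$. By Part 2, for each $n\ge q$ one of them lies in $\mathcal U_q$.

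For each interval with rational endpoints, the functions that are not constant on it also form an open dense subset of $\mathcal X$. For density, add a small positive multiple of $\operatorname{sign}(x-x^*)e^{-1/|x-x^*|}$. By Baire's theorem, some $R$ belongs to all these sets and to all $\mathcal U_q$. This $R$ proves (c). □

*Proof of Theorem* 4. If $v\in T(x)$, then $x$ minimizes $F(\cdot)-v^T(\cdot)$. Since $T$ is onto, $0\in T(x^*)$.

The function

$$\sigma\mapsto\min\big(1,\ \inf\{F(x)-F(x^*):|x-x^*|\ge\sigma\}\big)$$

is nondecreasing. It is positive for $\sigma>0$, by compactness and lower semicontinuity. It is definable in the structure of globally subanalytic sets, where a positive function of one variable dominates a power of $\sigma$ near $0$ [6]. Hence $F(x)-F(x^*)\ge c|x-x^*|^{p+1}$ on $D$ for some $c>0$ and $p\ge1$.

For $v\in T(x)$ we have $F(x)-F(x^*)\le v^T(x-x^*)$, so Assumption 3.2 holds. Taylor's formula gives Assumption 2.3 with $s=p+1$. The remaining assumptions of Theorem 2 hold for $L$ large enough, and (a) follows.

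Under the conditions of (b), part (a) gives $B_n(\hat x_n-x^*)=\Phi(-\sqrt n\,\bar\xi_n)+o_P(1)$. It remains to apply Theorem 2(b). □

*Proof of Theorem* 5. Put $\Delta=x-x^*$. The mean observation is

$$R(x)=-E\psi(-X_1^T\Delta)X_1=P(\Delta)+O(|\Delta|^s).$$

This map is Lipschitz and monotone, and the disturbances are bounded. Jensen's inequality gives $\Delta^TP(\Delta)\ge c(\Delta^TB\Delta)^{(p+1)/2}$. Hence $\Delta^TR(x)\ge c'|\Delta|^{p+1}$ near $x^*$. By monotonicity along rays, this holds on all of $D$ with a smaller $c'$. Adding a normal vector to $R(x)$ cannot decrease the left side, so Assumption 3.2 holds.

Since $\varphi$ is monotone,

$$|E\varphi^2(w+U_1)-E\varphi^2(U_1)|\le2\sup|\varphi|\,|\psi(w)|.$$

Thus Assumption 2.4 holds with $S=E\varphi^2(U_1)B$. As $x^*$ is interior, Theorem 2 gives almost sure convergence and $\sqrt nR(\hat x_n)\xrightarrow{D}Z$.

It follows that $w_n=n^{1/(2p)}(\hat x_n-x^*)$ is bounded in probability and that $P(w_n)=\sqrt nR(\hat x_n)+o_P(1)$. The map $P$ is the gradient of a strictly convex function of superlinear growth, so it is a homeomorphism of $\mathbb R^N$. Therefore $w_n\xrightarrow{D}P^{-1}(Z)$. □
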